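# The extremal index of max-stable random fields on locally compact groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a continuous stationary max-stable random field with unit Fréchet margins on a locally compact second countable group $G$. If $G=\mathbb Z^d$, or more generally if $G$ is amenable and unimodular, the extremal index of $X$ is known to be the expectation of several functionals of the tail field. We extend these formulas to every $G$. Once the tail field is multiplied by an independent boundary weight, they give the limit of expected maxima weighted by the densities of a random walk with a regular initial density. On amenable groups, unimodular or not, this yields the extremal index in closed form. The unweighted ratio formula holds for all $X$ if and only if $G$ is amenable and unimodular. On free groups and real hyperbolic spaces we show that the extremal index along balls exists, and we compute it. On finitely generated groups of purely exponential growth we determine its lower and upper limits up to a constant factor. No anti-clustering condition is assumed.

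*MSC:* Primary 60G70; secondary 60G60, 60B15, 43A07.

*Keywords:* max-stable random fields, extremal index, Pickands constants, Poisson boundary, modular function, free groups.

## 1. Introduction

Like Pickands' constant, the extremal index of a stationary max-stable random field (rf) is a limit of normalised expected maxima. Such limits can often be written as one expectation, for instance of a reciprocal sojourn time [5] or of the ratio of a maximum to an integral [8]. We study these formulas when the index set is an arbitrary locally compact group.

Throughout, $G$ is a locally compact second countable Hausdorff group with identity $e$. Left Haar measure is written $dt$ or $|\cdot|$, and is counting measure if $G$ is discrete. The modular function $\Delta$ is defined by $|As|=\Delta(s)|A|$, so that
$$\int f(ts)\,dt=\frac1{\Delta(s)}\int f(t)\,dt,\qquad \int f(t^{-1})\,dt=\int \frac{f(t)}{\Delta(t)}\,dt. \tag{1.1}$$

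We consider a max-stable rf with de Haan representation [7]
$$X(t)=\max_{i\ge1}\Gamma_i^{-1}Z_i(t),\qquad t\in G.$$
The $\Gamma_i$ are the points of a unit Poisson process on $(0,\infty)$. The $Z_i$ are independent copies of a continuous rf $Z\ge0$, independent of the $\Gamma_i$. We assume that $\mathbb E Z(t)=1$ for all $t$, and that
$$\mathcal H(A)=\mathbb E\sup_{t\in A}Z(t)$$
is finite for compact $A$. Continuity and finiteness are automatic for discrete $G$. We also assume that $X$ is stationary, that is, its law is invariant under the shifts $B^hf=f(h^{-1}\cdot)$, $h\in G$.

Since $\mathbb P\{\sup_AX\le |A|x\}=\exp(-\mathcal H(A)/(|A|x))$, the extremal index along a sequence of sets $A_n$ is $\lim \mathcal H(A_n)/|A_n|$, when this limit exists. We call
$$\theta_X=\inf\{\mathcal H(A)/|A| : A\text{ compact},\ |A|>0\}$$
the extremal index of $X$. On $\mathbb Z^d$ and $\mathbb R^d$ it equals the classical limit along cubes.

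The spectral tail rf $\Theta$ has the law of $Z/Z(e)$ under $Z(e)\,d\mathbb P$. The tail rf is $Y=R\Theta$, where $R$ is an independent unit Pareto variable. Put
$$\mathcal M(f)=\sup_G f,\qquad \mathcal S(f)=\int f(t)\,dt,\qquad \mathcal B(f)=|\{f>1\}|,$$
and read every ratio with an infinite denominator as $0$. For $G=\mathbb Z^d$, the main theorem of Hashorva [11] gives
$$\theta_X=\mathbb E\frac{\mathcal M(\Theta)}{\mathcal S(\Theta)}=\mathbb E\frac1{\mathcal B(Y)}=\mathbb P\{\mathcal I(Y)=0,\ \mathcal S(Y)<\infty\} \tag{1.2}$$
for every anchoring map $\mathcal I$ that is almost surely finite on $\{\mathcal S(Y)<\infty\}$. It also shows that $\theta_X=1$ only in the independent case.

Related formulas were obtained on $\mathbb R$ by Soulier [22] and, for the candidate extremal index on abelian groups, by Last [16]. The most general limit theorem that we know is [12, Theorem 7.1]. It expresses the index through reciprocal sojourn times on amenable unimodular groups. It also covers multivariate particle systems, which we do not consider. Irregular index sets in $\mathbb Z^d$ are treated in [17] under an anti-clustering condition.

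Less is known on other groups. For the parallel problem for stable rf's, Sarkar and Roy [20] found a conservative field on a free group whose index along balls is positive, although the tail expressions in (1.2) vanish. They proved that the limit along balls exists for dissipative fields, and obtained subsequential limits in general. Athreya, Mj and Roy [2, Question 1.1] asked for conditions under which conservative fields have maxima of the same order as independent ones, and gave many geometric examples. This leads to two questions.

**Question 1:** What replaces (1.2) on an arbitrary group, and on which groups does the ratio formula remain true?

**Question 2:** For groups of exponential growth, what is the extremal index along balls, and when is it positive?

Theorems 3.4 and 3.5 answer Question 1. On every $G$ the formulas hold along the densities of a random walk, with the tail rf multiplied by a weight $\rho$ that comes from the boundary of the walk. On amenable groups one may take $\rho=1/\Delta$, which gives $\theta_X$ in closed form. The first equality in (1.2) holds for all $X$ exactly when $G$ is amenable and unimodular.

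For Question 2 we compute the limit on free groups and on real hyperbolic spaces. For word metrics of purely exponential growth, we give bounds that match up to a constant factor, and hence a necessary and sufficient condition for positivity.

Section 2 introduces the weights. Section 3 states the general formulas and Section 4 treats balls. Examples are given in Section 5 and proofs in Section 6.

## 2. Preliminaries

### 2.1. Two extensions of $\mathcal H$ to functions

The exponent measure $\nu=\int_0^\infty\mathbb P\{rZ\in\cdot\}\,r^{-2}dr$, restricted to non-zero functions, is determined by the law of $X$. It is therefore shift-invariant. We have $\mathcal H(A)=\nu\{\sup_Af>1\}$ and, for measurable $F\ge0$,
$$\int F(f)\,\mathbb I(f(h)>1)\,\nu(df)=\mathbb E F(B^hY),\qquad h\in G. \tag{2.1}$$

Let $\mathcal F$ be the set of non-negative, locally bounded, lower semicontinuous functions on $G$. We equip it with the $\sigma$-field generated by infima over open sets. Using a countable base, one sees that evaluation, shifts, suprema and multiplication by positive continuous functions are jointly measurable. For $f\in\mathcal F$ we have $\mathcal B(f)>0$ if and only if $\mathcal M(f)>1$.

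Write $J(t)=\mathbb I(Y(t)>1)$. We treat two cases at once:

- $\Psi=\Theta$, and $\Lambda$ is the law of $Z$;
- $\Psi=J$, and $\Lambda$ is the image of $\nu$ under $f\mapsto\mathbb I(f>1)$, restricted to non-zero functions.

In both cases $\Lambda$ is $\sigma$-finite. By (2.1), for $0$-homogeneous measurable $F\ge0$,
$$\int g(h)F(g)\,\Lambda(dg)=\mathbb EF(B^h\Psi),\qquad \int\sup_Ag\ \Lambda(dg)=\mathcal H(A). \tag{2.2}$$

For a Borel function $w\ge0$ put $\ell_\Psi(w)=\int\mathcal M(wg)\,\Lambda(dg)$. Explicitly,
$$\ell_\Theta(w)=\mathbb E\sup_t w(t)Z(t),\qquad \ell_J(w)=\int\sup_{\{f>1\}}w\ \nu(df)=\int_0^\infty\mathcal H(\{w>u\})\,du .$$
Both equal $\mathcal H(A)/|A|$ when $w$ is the uniform density on $A$. The first corresponds to a varying threshold, since $\mathbb P\{\sup wX\le x\}=\exp(-\ell_\Theta(w)/x)$. For a probability density $w$, the second is an average of $\mathcal H(A)/|A|$ over the level sets $A$ of $w$. It is the Choquet integral underlying the Tawn–Molchanov process of [23].

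By inner regularity, $\mathcal H(A)\ge\theta_X|A|$ for all Borel sets $A$. Hence
$$\theta_X=\inf\{\ell_J(w): w\text{ a probability density}\}. \tag{2.3}$$
Both functionals are monotone, sublinear and shift-invariant. For a finite measure $\mu$ and $\mu*w=\int B^hw\,\mu(dh)$, they satisfy
$$\ell_\Psi(\mu*w)\le\mu(G)\,\ell_\Psi(w). \tag{2.4}$$

### 2.2. Windows and weights

**Definition 2.1.** A *window* is a strictly positive continuous probability density $w$ such that $\int\sup_{s\in K}w(ts)\,dt<\infty$ for all compact $K$.

A *weight* is a strictly positive continuous rf $\rho$ such that $\rho(e)=1$, $\mathbb E\sup_K\rho<\infty$ for all compact $K$, and
$$\mathbb E\{\rho(h)F(\rho)\}=\Delta(h)^{-1}\,\mathbb EF(B^h\rho) \tag{2.5}$$
for all $h\in G$ and all $0$-homogeneous measurable $F\ge0$. Weights are always taken independent of $(\Theta,R)$.

Windows exist on every $G$: take a countable mixture of shifts of a continuous density with compact support. On a discrete group every positive probability mass function is a window. The simplest weight is $1/\Delta$. For a window $w$ we write
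$$\rho_w=w(T\,\cdot)/w(T),\qquad\text{where } T\text{ has density }w .$$

**Lemma 2.2.** (i) The rf $\rho_w$ is a weight. If $\rho_n$ are weights, $\rho$ is a strictly positive continuous rf, and $\mathbb E\sup_K|\rho_n-\rho|\to0$ for all compact $K$, then $\rho$ is a weight.

(ii) Let $T_0,\xi_1,\xi_2,\dots$ be independent elements of $G$, where the density $w_0$ of $T_0$ is a window. Then $T_n=\xi_n\cdots\xi_1T_0$ has a density $w_n$ which is a window. Moreover,
$$\rho_n=w_n(T_n\,\cdot)/w_n(T_n)$$
converges to a weight $\rho$, uniformly on compact sets, almost surely and in mean.

We call this limit the *boundary weight* of the walk.

**Remark 2.3.** Suppose that $G$ is discrete and every $\xi_n$ has law $w_0$. Then $\rho(s)$ is the Radon–Nikodym derivative $d(sm)/dm$ of the harmonic measure $m$ on the Poisson boundary of $(T_n^{-1})$; see [15]. Our proofs do not use this identification.

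## 3. Weighted formulas for the extremal index

Let $R'$ be a further unit Pareto variable, independent of everything else. For a weight $\rho$ and $\Psi\in\{\Theta,J\}$ set
$$W=R'\rho\Psi,\qquad \vartheta(\rho\Psi)=\mathbb E\frac1{\mathcal B(W)} .$$
For $\Psi=\Theta$, the rf $W$ has the law of $\rho Y$.

**Definition 3.1.** A measurable map $a:\mathcal F\to[0,\infty)$ is an *anchor* for $W$ if
$$\int_{\{W>1\}}a(W(s\,\cdot))\,ds=1\quad\text{almost surely on }\{\mathcal S(W)<\infty\}.$$

For the anchoring maps in (1.2), which go back to [3], the map $a(f)=\mathbb I(\mathcal I(f)=0)$ is an anchor for $Y$. This includes the first maximum and the first exceedance.

**Lemma 3.2.** For every weight $\rho$ we have $\vartheta(\rho\Psi)<\infty$. Almost surely,
$$\{\mathcal B(W)<\infty\}=\{\mathcal S(W)<\infty\}\subset\{\mathcal M(W)<\infty\}.$$
For every anchor $a$ for $W$,
$$\vartheta(\rho\Psi)=\mathbb E\frac{\mathcal M(\rho\Psi)}{\mathcal S(\rho\Psi)}=\mathbb E\{a(W);\ \mathcal S(W)<\infty\}.$$

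The next lemma connects $\vartheta$ with expected maxima. Local convergence gives only the upper bound (ii), because exceedances may escape to infinity. The lower bound (iii) takes the place of an anti-clustering condition.

**Lemma 3.3.** (i) If $w$ is a window, then $\ell_\Psi(w)=\vartheta(\rho_w\Psi)$.

(ii) Suppose that weights $\rho_n$ converge to a weight $\rho$, uniformly on compact sets, almost surely and in mean. Then $\limsup_n\vartheta(\rho_n\Psi)\le\vartheta(\rho\Psi)$.

(iii) Let $T$ have a Borel density $w$, and let $\rho'$ be a strictly positive continuous rf independent of $T$. If $\rho'(T\,\cdot)/\rho'(T)$ has the law of a weight $\rho$, then $\ell_\Psi(w)\ge\vartheta(\rho\Psi)$.

Our main result requires neither amenability nor unimodularity.

**Theorem 3.4.** Let $w_n$ and $\rho$ be as in Lemma 2.2(ii).

(i) For $\Psi\in\{\Theta,J\}$, the sequence $\ell_\Psi(w_n)$ is non-increasing and converges to $\vartheta(\rho\Psi)$. In particular, for every anchor $a$ for $\rho Y$,
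$$\lim_{n\to\infty}\mathbb E\sup_tw_n(t)Z(t)=\mathbb E\frac{\mathcal M(\rho\Theta)}{\mathcal S(\rho\Theta)}=\mathbb E\frac1{\mathcal B(\rho Y)}=\mathbb E\{a(\rho Y);\ \mathcal S(\rho Y)<\infty\}, \tag{3.1}$$
and
$$\lim_{n\to\infty}\int_0^\infty\mathcal H(\{w_n>u\})\,du=\mathbb E\frac{\sup_{\{Y>1\}}\rho}{\int_{\{Y>1\}}\rho(t)\,dt}. \tag{3.2}$$

(ii) The index $\theta_X$ is the infimum of (3.2) over the walks in which $T_0,\xi_1,\xi_2,\dots$ all have the same window as their density.

(iii) We have $\vartheta(\rho\Psi)>0$ if and only if $\mathbb P\{\mathcal S(\rho\Psi)<\infty\}>0$. If $G$ is discrete, then $\vartheta(\rho\Psi)=1$ if and only if the variables $X(t)$ are independent.

(iv) The limit (3.1) equals $\mathbb E\{\mathcal M(\Theta)/\mathcal S(\Theta)\}$ for every $X$ if and only if $\rho\equiv1$ almost surely.

On amenable groups the weight can be chosen deterministic, and $\theta_X$ is a limit along sets. For compact $A$ and non-empty compact $K$ one always has $|AK|\ge|A|\max_K\Delta$. We consider compact sets $A_n$ of positive measure that attain this bound asymptotically:
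$$\lim_{n\to\infty}\frac{|A_nK|}{|A_n|}=\max_K\Delta\qquad\text{for every non-empty compact }K. \tag{3.3}$$
For unimodular $G$ this is the Følner-type condition used in [12].

**Theorem 3.5.** (i) If $G$ is amenable, then
$$\theta_X=\mathbb E\frac{\sup_{\{Y>1\}}1/\Delta}{\int_{\{Y>1\}}dt/\Delta(t)},\qquad \inf_w\ell_\Theta(w)=\mathbb E\frac{\mathcal M(\Theta/\Delta)}{\mathcal S(\Theta/\Delta)}, \tag{3.4}$$
where the infimum is over probability densities.

(ii) If $G$ is amenable, then sequences satisfying (3.3) exist, and $\mathcal H(A_n)/|A_n|\to\theta_X$ along each of them.

(iii) The equality $\theta_X=\mathbb E\{\mathcal M(\Theta)/\mathcal S(\Theta)\}$ holds for every $X$ on $G$ if and only if $G$ is amenable and unimodular.

**Remark 3.6.** (i) If $\Delta\equiv1$, then $\vartheta(J)=\mathbb E\{1/\mathcal B(Y)\}=\vartheta(\Theta)$. Thus Theorem 3.5 and Lemma 3.2 contain (1.2) and its analogue on amenable unimodular groups. For a non-constant weight, (3.1) and (3.2) can differ; see Section 5.2.

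(ii) For non-amenable $G$, Theorem 3.4 describes $\theta_X$ itself only as an infimum. We do not claim that it is attained.

(iii) The proof of Lemma 3.2 adapts the time-change and Palm arguments of [3, 11, 16, 19, 22], where $\rho\equiv1$. The factor $1/\Delta$ is the familiar correction in the non-unimodular mass transport principle [4]. The reversed martingale behind Lemma 2.2 comes from the entropy theory of random walks [15].

## 4. Balls in finitely generated groups

Let $G$ be discrete and finitely generated, with word length $\|\cdot\|$ and balls $D_n=\{t:\|t\|\le n\}$. We assume *purely exponential growth*: for some $q>1$ and $c\ge1$,
$$q^n\le|D_n|\le c\,q^n,\qquad n\ge0. \tag{4.1}$$
When $q$ is the growth rate, the lower bound follows from submultiplicativity. By [6], condition (4.1) holds for every word metric on a non-elementary hyperbolic group.

For $\beta>q$ let $w_\beta$ be the window proportional to $\beta^{-\|t\|}$. Since $\beta^{-\|s\|}\le\rho_{w_\beta}(s)\le\beta^{\|s\|}$, the rf's $\rho_{w_\beta}$ have limit points in law as $\beta\downarrow q$. These limit points are weights, by Skorokhod's representation and Lemma 2.2(i). This is the Patterson–Sullivan construction, and we call them *Patterson–Sullivan weights*.

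Consider the free group of rank $k\ge2$ with its standard generators. Then $q=2k-1$ and $\|ts\|-\|t\|=\|s\|-2\|s\wedge t^{-1}\|$, where $\wedge$ denotes the longest common prefix. Under $w_\beta$, the length of $t$ tends to infinity in probability as $\beta\downarrow q$, and $t^{-1}$ is uniform given its length. So the only Patterson–Sullivan weight is
$$\rho=q^{-b},\qquad b(s)=\|s\|-2\|s\wedge\omega\|, \tag{4.2}$$
where $\omega$ is a uniformly distributed infinite reduced word.

**Theorem 4.1.** Assume (4.1), let $\rho$ be any Patterson–Sullivan weight, and put
$$\tau_X=\vartheta(\rho J)=\mathbb E\frac{\sup_{t:Y(t)>1}\rho(t)}{\sum_{t:Y(t)>1}\rho(t)} .$$

(i) We have
$$c^{-2}\tau_X\le\inf_n\frac{\mathcal H(D_n)}{|D_n|}\le\limsup_{n\to\infty}\frac{\mathcal H(D_n)}{|D_n|}\le c^2\tau_X .$$
Thus $\mathcal H(D_n)/|D_n|$ is bounded away from zero if $\sum_{t:Y(t)>1}\rho(t)<\infty$ with positive probability. Otherwise it tends to zero.

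(ii) If $G$ is free of rank at least two, with its standard generators, then
$$\lim_{n\to\infty}\frac{\mathcal H(D_n)}{|D_n|}=\inf_n\frac{\mathcal H(D_n)}{|D_n|}=\tau_X .$$

**Remark 4.2.** The maxima of a stationary symmetric $\alpha$-stable rf with kernels $f_t$ are governed by $b_n^\alpha=\int\max_{t\in D_n}|f_t|^\alpha$; see [20, Theorem 3.1]. Up to a constant factor, this is $\mathcal H(D_n)$ for the max-stable rf with spectral functions $|f_t|^\alpha$. Hence $b_n^\alpha/|D_n|$ converges on free groups without the dissipativity assumed in [20]. For word metrics satisfying (4.1), part (i) gives a necessary and sufficient condition of the kind asked for in [2, Question 1.1]. We do not claim that the limit exists for all such metrics.

## 5. Examples

### 5.1. Moving maxima

Let $\phi\ge0$ be a non-zero continuous function with compact support, and put $c_\phi=\int\phi(t)\Delta(t)^{-1}dt$. Let $T$ have a window $w$ as its density and set $Z=B^T\phi/(c_\phi w(T))$. Then
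$$c_\phi\,\ell_\Theta(v)=\int\sup_sv(hs)\phi(s)\,dh,\qquad c_\phi\,\mathcal H(A)=\int_0^\infty|A\{\phi>u\}^{-1}|\,du. \tag{5.1}$$
The first identity shows that $X$ is stationary, and (1.1) gives $\mathbb EZ(t)=1$. Every path of $\Theta$ is a multiple of a shift of $\phi$, so $\mathcal M(\Theta)/\mathcal S(\Theta)=\mathcal M(\phi)/\mathcal S(\phi)$. If $G$ is amenable, Theorem 3.5 gives
$$\theta_X=\frac1{c_\phi}\int_0^{\mathcal M(\phi)}\sup_{\{\phi>u\}}\frac1\Delta\,du,\qquad \inf_w\ell_\Theta(w)=\frac{\mathcal M(\phi/\Delta)}{c_\phi}. \tag{5.2}$$

### 5.2. Hyperbolic space

For $d\ge2$, identify $\mathbb H^d$ with the amenable group $\mathbb R^{d-1}\times(0,\infty)$, whose product is $(x,y)(x',y')=(x+yx',yy')$. Left translations are isometries. Haar measure is the hyperbolic volume $y^{-d}dx\,dy$, and $\Delta(x,y)=y^{1-d}$. The ball of radius $r$ about the identity is
$$D_r=\{(x,y):|x|^2+y^2+1\le2y\cosh r\},$$
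and its volume is asymptotically proportional to $(\cosh r)^{d-1}$.

These balls satisfy (3.3). To see this, fix a non-empty compact $K$ and $\eta\in(0,1)$, and let $C$ denote constants depending only on $K$. Take $(x,y)\in D_r$ and $(x',y')\in K$.

- If $y\le\eta$, their product lies in $D_{r'}$, where $\cosh r'=(1+C\eta)\cosh r/\min_Ky'$.
- If $y>\eta$, their product lies in $\{(\tilde x,\tilde y):\tilde y\ge\eta/C,\ |\tilde x|^2\le C\tilde y\cosh r\}$. This set has volume $O((\cosh r)^{(d-1)/2})$.

Hence $\limsup_r|D_rK|/|D_r|\le(1+C\eta)^{d-1}\max_K\Delta$, and (3.3) follows as $\eta\downarrow0$.

Theorem 3.5 now applies to every stationary $X$, and in particular to every isometry-invariant one:
$$\lim_{r\to\infty}\frac{\mathcal H(D_r)}{|D_r|}=\theta_X=\mathbb E\frac{\sup_{\{Y>1\}}y^{d-1}}{\iint_{\{Y>1\}}y^{-1}\,dx\,dy}.$$
The sets $\{1/\Delta>u\}$ are horoballs. Horoballs play a similar role for Boolean models in [13].

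For an explicit case, take $d=3$ and $\phi=(1-\operatorname{dist}(e,\cdot))_+$ in Section 5.1. Then $c_\phi=\mathcal S(\phi)$. The two quantities in (5.2) equal $(\exp(2)-1)/(2c_\phi)$ and $\exp(1)/(2c_\phi)$, whereas the unweighted ratio formula gives $1/c_\phi$.

### 5.3. A Brown–Resnick model on the free group

Attach independent $N(0,\sigma^2)$ variables, $\sigma>0$, to the edges of the Cayley tree. Let $\zeta(t)$ be their sum along the path from $e$ to $t$, and set
$$Z(t)=\Theta(t)=\exp(\zeta(t)-\sigma^2\|t\|/2).$$
The law of $X$ depends only on the variogram $\sigma^2\|s^{-1}t\|$ (see [14]), so $X$ is stationary. We claim that
$$\tau_X>0\ \text{ if }\ \sigma^2>2\ln q,\qquad \tau_X=0\ \text{ if }\ \sigma^2<2\ln q .$$

By (4.2) and the definition of $\vartheta$, we must decide whether the sets $\{Y>1\}\cap\{b\le m\}$, $m\ge0$, are finite. Fix $\omega$ and let $\omega_n$ be its prefix of length $n$. At most $q^j$ vertices branch off the ray at $\omega_n$ and lie at distance $j$ from $\omega_n$. On these vertices $b=j-n$.

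Given the values of $\zeta$ on the ray, the conditional mean of $\sum_{b(t)\le m}\Theta(t)$ is therefore at most
$$q^{m+1}\sum_{n\ge0}q^n\exp(\zeta(\omega_n)-\sigma^2n/2).$$
Since $\zeta(\omega_n)=o(n)$ almost surely, this is finite when $\sigma^2>2\ln q$. This proves the first claim.

For the second claim, consider the vertices with $j=n$. By the law of large numbers for the maximum of a branching random walk [21], the maximum of $n^{-1}\ln\Theta$ over them tends in probability to $\sigma\sqrt{2\ln q}-\sigma^2$. This is positive when $\sigma^2<2\ln q$. In that case $\{Y>1\}\cap\{b=0\}$ is almost surely infinite.

The same law of large numbers gives $\mathcal M(\Theta)=\infty$ almost surely when $\sigma^2<8\ln q$. The value $8\ln q$ is the dissipativity threshold for Gaussian actions on trees [1]. Thus, for $2\ln q<\sigma^2<8\ln q$, the tail expressions in (1.2) vanish while the extremal index along balls is positive.

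## 6. Proofs

We use the convention $0\cdot\infty=0$. A functional containing an indicator is zero wherever that indicator vanishes.

**Proof of Lemma 2.2.** (i) By (1.1),
$$\mathbb E\{\rho_w(h)F(\rho_w)\}=\int w(th)F(w(t\,\cdot))\,dt=\Delta(h)^{-1}\int w(t)F(w(th^{-1}\cdot))\,dt ,$$
which is (2.5). Also $\mathbb E\sup_K\rho_w=\int\sup_{s\in K}w(ts)\,dt<\infty$.

For the second claim, take $F(f)=\varphi(f/f(e))$ with $\varphi$ bounded and continuous for locally uniform convergence. Then (2.5) passes to the limit. Both of its sides are integrals of $\varphi$ against finite measures, so the identity extends to all measurable $\varphi\ge0$.

(ii) For compact $K$ and every $x$ we have $w_0(x)|K^{-1}|\le\int\sup_{s\in K}w_0(ts)\,dt$. Hence $w_0$ is bounded. Let $\mu$ be the law of $\xi_n\cdots\xi_1$. Then $w_n=\mu*w_0$ is positive and continuous, and it is a window by Tonelli's theorem.

For measurable $\varphi\ge0$,
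$$\mathbb E\{\rho_0(s)\varphi(T_n)\}=\iint w_0(ts)\varphi(xt)\,dt\,\mu(dx)=\int w_n(ys)\varphi(y)\,dy=\mathbb E\{\rho_n(s)\varphi(T_n)\}.$$
The later steps are independent of $(T_0,T_n)$. So $\rho_n=\mathbb E\{\rho_0\mid\mathcal T_n\}$, where $\mathcal T_n=\sigma(T_n,T_{n+1},\dots)$.

Conditional expectations of a Bochner integrable variable along decreasing $\sigma$-fields converge almost surely and in mean [18, Chapter 1]. We apply this in $C(K)$, for compact sets $K$ whose interiors exhaust $G$. The limit satisfies
$$\inf_K\rho\ge\mathbb E\Big\{\inf_K\rho_0\ \Big|\ \bigcap_n\mathcal T_n\Big\}>0 ,$$
so it is a weight by (i). $\square$

**Proof of Lemma 3.2.** *Step 1: a transport identity.* Define a measure $\nu_\rho$ by
$$\int F\,d\nu_\rho=\mathbb E\int\!\!\int_0^\infty F(r\rho g)\,r^{-2}dr\,\Lambda(dg).$$
Fix $u>0$ and $h\in G$. Substitute $r=r'u/(\rho(h)g(h))$ and apply (2.2) and (2.5). For measurable $F\ge0$ this gives
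$$\int F(f)\,\mathbb I(f(h)>u)\,\nu_\rho(df)=\frac{\mathbb EF(uB^hW)}{u\Delta(h)}. \tag{6.1}$$

Let $H\ge0$ be measurable on $\mathcal F\times G$. We evaluate the $\nu_\rho$-integral of $\mathbb I(f(e)>1,\ f(h)>u)H(f,h)$ by (6.1), once at $e$ and once at $h$. We then integrate over $h$ and use (1.1) to obtain
$$\mathbb E\int_{\{W>u\}}H(W,s)\,ds=\frac1u\,\mathbb E\int_{\{uW>1\}}H(uW(s\,\cdot),s^{-1})\,ds. \tag{6.2}$$
If $H=H(f)$ is shift-invariant, this becomes
$$\mathbb E\{\mathcal B(W/u)H(W)\}=u^{-1}\,\mathbb E\{\mathcal B(uW)H(uW)\}. \tag{6.3}$$

*Step 2: small exceedance sets.* Fix a symmetric, open, relatively compact neighbourhood $Q$ of $e$. For $\varepsilon\in(0,\infty]$ put
$$d_\varepsilon(f)=\sup_Qf-\inf\{u\ge0:|\{f>u\}\cap Q|\le\varepsilon\}.$$
This is the length of the interval of levels $u>0$ for which $0<|\{f>u\}\cap Q|\le\varepsilon$. The function $\varphi(x)=\mathbb I(x\le\varepsilon)/x$ is non-increasing on $(0,\infty]$, and $\int_Q\Delta(h)^{-1}dh=|Q|$. Hence (6.1) gives
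$$\begin{aligned}\mathbb E\int d_\varepsilon(\rho g)\,\Lambda(dg)&=\nu_\rho\{0<|\{f>1\}\cap Q|\le\varepsilon\}\\&=\int_Q\int\mathbb I(f(h)>1)\,\varphi(|\{f>1\}\cap Q|)\,\nu_\rho(df)\,dh\\&\ge|Q|\,\mathbb E\frac{\mathbb I(\mathcal B(W)\le\varepsilon)}{\mathcal B(W)}.\end{aligned} \tag{6.4}$$
Taking $\varepsilon=\infty$ yields $|Q|\,\vartheta(\rho\Psi)\le\mathcal H(Q)\,\mathbb E\sup_Q\rho<\infty$.

*Step 3: the three events.* Let
$$O=\{f:\mathcal B(f/u)<\infty\text{ for all }u>0\}.$$
This set is invariant under shifts and scaling, and it contains $\{\mathcal S<\infty\}$. With $H=\mathbb I(0<\mathcal B<\infty)/\mathcal B$, the right side of (6.3) is at most $1/u$. Hence $\{\mathcal B(W)<\infty\}=\{W\in O\}$ almost surely.

Next, apply (6.3) with $u=2$ and
$$H(f)=\frac{\mathbb I(f\in O,\ \mathcal M(f)=\infty)}{\mathcal B(f)\,\mathcal B(f/2)}.$$
It shows that $x=\mathbb E\{1/\mathcal B(W);\ W\in O,\ \mathcal M(W)=\infty\}$ satisfies $x=x/2$. By Step 2, $x$ is finite, so $x=0$. Thus $\mathcal M(W)<\infty$ almost surely on $\{W\in O\}$.

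Integrating (6.3) over $u$ gives
$$\mathbb E\{\mathcal S(W)H(W)\}=\mathbb E\int_0^\infty\mathcal B(uW)H(uW)\,\frac{du}u. \tag{6.5}$$
For $m>1$ and $H(f)=\mathbb I(f\in O,\ 1<\mathcal M(f)\le m)/\mathcal B(f)$, the right side is at most $\ln m$. Since $m$ is arbitrary, $\mathcal S(W)<\infty$ almost surely on $\{W\in O\}$.

*Step 4: the formulas.* Take $H=\mathbb I(\mathcal S<\infty,\ \mathcal M>1)/(\mathcal S\mathcal B)$ in (6.5). Then
$$\vartheta(\rho\Psi)=\mathbb E\Big\{\frac1{\mathcal S(W)}\int_{1/\mathcal M(W)}^\infty\frac{du}{u^2};\ \mathcal S(W)<\infty\Big\}=\mathbb E\frac{\mathcal M(\rho\Psi)}{\mathcal S(\rho\Psi)}.$$
The anchor formula is (6.2) with $u=1$ and $H(f,s)=a(f)\,\mathbb I(\mathcal S(f)<\infty,\ \mathcal M(f)>1)/\mathcal B(f)$. $\square$

**Proof of Lemma 3.3.** (i) The variable $1/R'$ is uniform on $(0,1)$. So for $f\in\mathcal F$ with $\mathcal S(f)<\infty$,
$$\mathcal M(f)=\int_0^\infty\!\!\int\frac{\mathbb I(f(t)>u)}{|\{f>u\}|}\,dt\,du=\int_{\{f>0\}}f(t)\,\mathbb E\frac1{\mathcal B(R'f/f(t))}\,dt .$$
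Since $\int\mathcal S(wg)\,\Lambda(dg)=1$, this applies to $f=wg$ for $\Lambda$-almost all $g$. By (2.2) and the shift-invariance of $\mathcal B$,
$$\ell_\Psi(w)=\int w(t)\,\mathbb E\frac1{\mathcal B(R'\Psi\,w(t\,\cdot)/w(t))}\,dt=\vartheta(\rho_w\Psi).$$

(ii) Put $W_n=R'\rho_n\Psi$. By Fatou's lemma, $\liminf_n\mathcal B(W_n)\ge\mathcal B(W)$ almost surely. By (6.4), for $0<\varepsilon<\infty$,
$$\vartheta(\rho_n\Psi)\le\mathbb E\min\Big(\frac1{\mathcal B(W_n)},\frac1\varepsilon\Big)+\frac1{|Q|}\,\mathbb E\int d_\varepsilon(\rho_ng)\,\Lambda(dg).$$
The upper limit of the first term is at most $\vartheta(\rho\Psi)$. For the second term we use
$$|d_\varepsilon(\rho_ng)-d_\varepsilon(\rho g)|\le2\sup_Q|\rho_n-\rho|\,\sup_Qg ,$$
which shows that it converges to $|Q|^{-1}\mathbb E\int d_\varepsilon(\rho g)\,\Lambda(dg)$. By lower semicontinuity, $d_\varepsilon(f)\downarrow0$ as $\varepsilon\downarrow0$ for every $f\in\mathcal F$. Since $d_\varepsilon(f)\le\sup_Qf$, dominated convergence finishes the proof of (ii).

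(iii) For $\delta\in(0,1)$ put
$$a_\delta(f)=\frac{\mathbb I\big(\mathcal S(f)<\infty,\ \mathcal M(f)<\infty,\ f(e)>\delta\mathcal M(f)\big)}{|\{f>\delta\mathcal M(f)\}|}.$$
This functional is $0$-homogeneous. The integral $\int a_\delta(f(t\,\cdot))\,dt$ equals $1$ if $\mathcal S(f)<\infty$ and $0<\mathcal M(f)<\infty$, and equals $0$ otherwise. Therefore
$$\mathcal M(wg)\ge\int w(t)g(t)\,a_\delta\big((\rho'g)(t\,\cdot)\big)\,dt .$$
Integrate with respect to $\Lambda$ and the law of $\rho'$. By (2.2) and the assumption on $\rho'$,
$$\ell_\Psi(w)\ge\int w(t)\,\mathbb E\,a_\delta(\rho'(t\,\cdot)\Psi)\,dt=\mathbb E\,a_\delta(\rho\Psi).$$

Now apply (6.2) with $u=\delta$ and $H(f,s)=a_\delta(f(s\,\cdot))\,\mathbb I(0<\mathcal B(f)<\infty)/\mathcal B(f)$. Since $\mathcal M(W)>1$, the inequality $a_\delta(W(s\,\cdot))>0$ implies $W(s)>\delta$. By Lemma 3.2, the left side of (6.2) therefore equals $\vartheta(\rho\Psi)$. The right side equals
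$$\delta^{-1}\,\mathbb E\{a_\delta(W);\ 0<\mathcal B(\delta W)<\infty\}\le\delta^{-1}\,\mathbb E\,a_\delta(\rho\Psi).$$
Thus $\ell_\Psi(w)\ge\delta\,\vartheta(\rho\Psi)$. Let $\delta\uparrow1$. $\square$

**Proof of Theorem 3.4.** (i) Monotonicity follows from (2.4). Lemma 2.2 and Lemma 3.3(i),(ii) give $\lim_n\ell_\Psi(w_n)\le\vartheta(\rho\Psi)$.

For the reverse inequality, fix $n$ and put $U_N=\xi_N\cdots\xi_{n+1}$ for $N>n$. Then $T_N=U_NT_n$. Almost surely, for all $t$, as $N\to\infty$,
$$\frac{w_N(U_Nt)}{w_N(U_N)}=\frac{\rho_N(T_n^{-1}t)}{\rho_N(T_n^{-1})}\longrightarrow\frac{\rho(T_n^{-1}t)}{\rho(T_n^{-1})}=:\rho'(t).$$
The left side depends only on $\xi_{n+1},\xi_{n+2},\dots$, so $\rho'$ is independent of $T_n$. Also $\rho'(T_n\,\cdot)/\rho'(T_n)=\rho$. Lemma 3.3(iii) gives $\ell_\Psi(w_n)\ge\vartheta(\rho\Psi)$. Formulas (3.1) and (3.2) now follow from Lemma 3.2.

(ii) By (2.3), every limit (3.2) is at least $\theta_X$. Conversely, let $A$ be compact with $|A|>0$, and let $\varepsilon>0$. By continuity of $Z$ and dominated convergence, $A$ has a compact neighbourhood $A'$ with $\mathcal H(A')\le\mathcal H(A)+\varepsilon$.

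Choose a continuous $\phi$ with $\mathbb I_A\le\phi\le\mathbb I_{A'}$, and fix a window $v$. Then $w=(\phi+\varepsilon v)/(\mathcal S(\phi)+\varepsilon)$ is a window, and
$$\ell_J(w)\le\frac{\mathcal H(A)+\varepsilon+\varepsilon\,\ell_J(v)}{|A|}.$$
Here $\ell_J(v)<\infty$ by Lemmas 3.2 and 3.3(i). For the walk in which $T_0$ and all steps have density $w$, the limit (3.2) is at most $\ell_J(w)$. Let $\varepsilon\downarrow0$ and take the infimum over $A$.

(iii) The first claim follows from Lemma 3.2. If $G$ is discrete, then $\mathcal B(W)\ge1$, so $\vartheta(\rho\Psi)=1$ means that $\mathcal B(W)=1$ almost surely. The weight is positive, and $R,R'$ are independent and unbounded. Hence this is equivalent to $\Theta(t)=0$ almost surely for all $t\ne e$. By (2.2), the latter says that $Z(s)Z(t)=0$ almost surely whenever $s\ne t$, which is equivalent to independence of the $X(t)$.

(iv) Sufficiency is clear. For necessity, let $K$ be compact with $|K|>0$. Take the moving maximum of Section 5.1 with $\mathbb I_K\le\phi\le1$. By (5.1),
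$$c_\phi\,\ell_\Theta(w_n)=\mathbb E\mathcal M(\rho_n\phi)\to\mathbb E\mathcal M(\rho\phi).$$
The unweighted formula therefore gives $\mathbb E\sup_K\rho\le c_\phi/\mathcal S(\phi)$. Let $\phi\downarrow\mathbb I_K$ and use $\mathbb E\rho(t)=1/\Delta(t)$. We obtain
$$\mathbb E\sup_K\rho\le\mathbb E\,\frac1{|K|}\int_K\rho(t)\,dt .$$
So $\rho$ is almost surely constant on the interior of $K$. Exhausting $G$ gives $\rho\equiv1$. $\square$

**Proof of Theorem 3.5.** We use two classical facts [9, 10].

- *Leptin's condition.* The group $G$ is amenable if and only if $\inf_U|KU|/|U|=1$ for every non-empty compact $K$, where $U$ runs over compact sets of positive measure.
- *The Glicksberg–Reiter theorem.* If $G$ is amenable and $\varphi\in L^1(G)$ has integral zero, then $\inf_\mu\|\mu*\varphi\|_1=0$, where $\mu$ runs over probability measures.

Convolution with a probability measure contracts $L^1$ and preserves integrals. By iteration, the second fact therefore holds for finitely many functions simultaneously.

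(i) Lemma 3.3(iii) with $\rho'=1/\Delta$ gives $\ell_\Psi(w)\ge\vartheta(\Psi/\Delta)$ for every density $w$. In view of (2.3) and Theorem 3.4(i), it remains to find a walk whose boundary weight is $1/\Delta$.

Let $(s_i)$ be a dense sequence in $G$, and put
$$\varphi_{n,i}(t)=w_n(ts_i)-w_n(t)/\Delta(s_i).$$
These functions have integral zero. If $\mu_n$ is the law of $\xi_n$, then $\varphi_{n,i}=\mu_n*\varphi_{n-1,i}$. We can thus choose the $\mu_n$ successively so that
$$\mathbb E|\rho_n(s_i)-1/\Delta(s_i)|=\|\varphi_{n,i}\|_1\le1/n,\qquad i\le n .$$
By continuity, $\rho=1/\Delta$ almost surely.

(ii) *Existence.* Take a countable base of non-empty relatively compact open sets. Let $K_1,K_2,\dots$ list the non-empty finite unions of their closures, and put $m_i=\max_{K_i}\Delta$. Every non-empty compact $K$ lies in some $K_i$ with $m_i$ arbitrarily close to $\max_K\Delta$. So it suffices to obtain (3.3) for the sets $K_i$.

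Given $n$, Leptin's condition provides a compact $U$ with $|U|>0$ and $|K_i^{-1}U|\le(1+n^{-2})|U|$ for all $i\le n$. Put $A(u)=\{t\in U^{-1}:1/\Delta(t)\ge u\}$. Then
$$A(u)K_i\subset\{t\in U^{-1}K_i:m_i/\Delta(t)\ge u\},$$
and (1.1) gives
$$\int_0^\infty|A(u)|\,du=|U|,\qquad\int_0^\infty|A(u)K_i|\,du\le m_i|K_i^{-1}U| .$$
Consequently there is a level $u$ with $|A(u)|>0$ and
$$\sum_{i\le n}\Big(\frac{|A(u)K_i|}{m_i}-|A(u)|\Big)\le\frac{|A(u)|}n .$$
Every summand is non-negative, so we may take $A_n=A(u)$.

*Convergence.* Let $(A_n)$ satisfy (3.3), and let $U$ and $A$ be compact sets of positive measure. Put $E_f=\{f>1\}\cap U^{-1}$. For each $t$, the set $\{h:t\in hU^{-1}\}=tU$ has measure $|U|$. Using this and stationarity,
$$|U|\,\mathcal H(A_n)\le\int\mathcal H(A_n\cap hU^{-1})\,dh=\int\mathcal H(h^{-1}A_n\cap U^{-1})\,dh=\int|A_nE_f^{-1}|\,\nu(df).$$
The last integrand is at most $|A_nU|$, and it vanishes outside a set of $\nu$-measure $\mathcal H(U^{-1})<\infty$. Apply (3.3) to the closure of $E_f^{-1}$ and use the reverse Fatou lemma:
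$$\limsup_{n\to\infty}\frac{\mathcal H(A_n)}{|A_n|}\le\frac1{|U|}\int\sup_{E_f}\frac1\Delta\ \nu(df)=\frac{\ell_J(\mathbb I_{U^{-1}}/\Delta)}{|U|}. \tag{6.6}$$

Let $\mu(dh)=\mathbb I(h\in(AU)^{-1})\,dh/\Delta(h)$. By (1.1), this measure has mass $|AU|$. For $t\in U^{-1}$,
$$(\mu*\mathbb I_A)(t)=\mu(tA^{-1})=|At^{-1}|=|A|/\Delta(t).$$
By (2.4), the right side of (6.6) is therefore at most
$$\frac{|AU|}{|U|}\cdot\frac{\mathcal H(A)}{|A|}.$$
Take the infimum over $U$ and then over $A$. This bounds the upper limit by $\theta_X$. The reverse inequality holds by the definition of $\theta_X$.

(iii) If $G$ is amenable and unimodular, then (i) and Lemma 3.2 give
$$\theta_X=\vartheta(J)=\vartheta(\Theta)=\mathbb E\{\mathcal M(\Theta)/\mathcal S(\Theta)\}.$$

Conversely, suppose that the formula holds for all $X$. Let $K$ be compact with $|K|>0$, and take the moving maximum with $\mathbb I_K\le\phi\le1$. Then $\theta_X=1/\mathcal S(\phi)$, while $c_\phi\mathcal H(A)\ge|AK^{-1}|$ by (5.1). Letting $\phi\downarrow\mathbb I_K$ gives
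$$\max_K\frac1\Delta\le\inf_A\frac{|AK^{-1}|}{|A|}\le\frac1{|K|}\int_K\frac{dt}{\Delta(t)} .$$
Hence $\Delta$ is constant on the interior of every such $K$, so $\Delta\equiv1$. Haar measure is then invariant under inversion, and the display becomes Leptin's condition. $\square$

**Proof of Theorem 4.1.** Write $\mathcal E=\{t:Y(t)>1\}$. By (2.1), for finite $A$,
$$\mathcal H(A)=\sum_{x\in A}\int\frac{\mathbb I(f(x)>1)}{|\{f>1\}\cap A|}\,\nu(df)=\sum_{x\in A}\mathbb E\frac1{|\mathcal E\cap x^{-1}A|}. \tag{6.7}$$

(i) Put $h_n=\mathcal H(D_n)/|D_n|$. Let $\beta\downarrow q$ along a sequence for which $\rho_{w_\beta}\to\rho$ in law. Let $T$ have law $w_\beta$, and set $N=\|T\|+\lfloor\log_\beta R'\rfloor$. Almost surely,
$$\{R'\rho_{w_\beta}>1\}=T^{-1}D_N .$$
The probability $\mathbb P\{T=t,N=m\}$ is proportional to $\beta^{-m}\,\mathbb I(t\in D_m)$. Thus $T$ is uniform on $D_N$ given $N$. Also $N\to\infty$ in probability, because $\sum_m|D_m|q^{-m}=\infty$.

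By (6.7) we have $\vartheta(\rho_{w_\beta}J)=\mathbb Eh_N$. Skorokhod's representation and Lemma 3.3(ii) now give $\liminf_nh_n\le\tau_X$.

For $m\ge n$, the ball $D_m$ is covered by the sets $uD_n$ with $u\in D_{m-n}$. Moreover, (4.1) gives
$$\frac{|D_{m-n}|}{|D_m|}\le\frac{c^2}{|D_n|}. \tag{6.8}$$
Hence $h_m\le c^2h_n$, and so $\limsup_mh_m\le c^2\inf_nh_n\le c^2\tau_X$.

For the lower bound, fix $n$. On $\{N\ge n\}$ factorise $T=uT'$ by a fixed rule, with $u\in D_{N-n}$ and $T'\in D_n$. Then
$$T'^{-1}D_n\subset T^{-1}D_N\cap D_{2n}.$$
By (6.8), $\mathbb P\{T'=x,\ N\ge n\}\le c^2/|D_n|$ for every $x\in D_n$. Together with (6.7), this gives
$$\mathbb E\frac1{|\mathcal E\cap\{R'\rho_{w_\beta}>1\}\cap D_{2n}|}\le\mathbb P\{N<n\}+c^2h_n .$$
The set $D_{2n}$ is finite and $R'$ has no atoms. So the left side converges to the same expression with $\rho$ in place of $\rho_{w_\beta}$, which is at least $\tau_X$. Hence $\tau_X\le c^2h_n$.

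(ii) Let $T$ be uniform on $D_n$ and independent of $\rho=q^{-b}$. By the symmetry of the tree, $\sum_{t\in D_n}\rho(t)$ does not depend on $\omega$. It therefore equals its mean $|D_n|$. Since $D_n=D_n^{-1}$, (2.5) gives, for $0$-homogeneous $F\ge0$,
$$\mathbb EF(\rho(T\,\cdot))=\frac1{|D_n|}\sum_{t\in D_n}\mathbb E\{\rho(t^{-1})F(\rho)\}=\mathbb EF(\rho).$$
Lemma 3.3(iii) with $\rho'=\rho$ yields $h_n\ge\tau_X$ for every $n$.

For the upper bound, note that
$$T^{-1}D_n=\{s:\|s\|-2\|s\wedge T^{-1}\|\le n-\|T\|\}.$$
Given its length, $T^{-1}$ is a uniform reduced word. Moreover, $\mathbb P\{n-\|T\|\ge j\}=|D_{n-j}|/|D_n|\to q^{-j}$. Hence $T^{-1}D_n$ converges in law in $\{0,1\}^G$ to $\{b\le\lfloor\log_qR'\rfloor\}$, which almost surely equals $\{R'\rho>1\}$. By (6.7), for each $m$,
$$\limsup_{n\to\infty}h_n\le\mathbb E\frac1{|\mathcal E\cap\{R'\rho>1\}\cap D_m|}.$$
The right side decreases to $\tau_X$ as $m\to\infty$. $\square$

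## References

[1] Y. Arano, Y. Isono and A. Marrakchi. Ergodic theory of affine isometric actions on Hilbert spaces. arXiv:1911.04272.

[2] J. Athreya, M. Mj and P. Roy. Stable random fields, Patterson–Sullivan measures and extremal cocycle growth. arXiv:1809.08295.

[3] B. Basrak and H. Planinić. Compound Poisson approximation for regularly varying fields with application to sequence alignment. *Bernoulli* 27, 2021.

[4] I. Benjamini, R. Lyons, Y. Peres and O. Schramm. Group-invariant percolation on graphs. *Geom. Funct. Anal.* 9, 1999.

[5] S. M. Berman. *Sojourns and Extremes of Stochastic Processes.* Wadsworth & Brooks/Cole, 1992.

[6] M. Coornaert. Mesures de Patterson–Sullivan sur le bord d'un espace hyperbolique au sens de Gromov. *Pacific J. Math.* 159, 1993.

[7] L. de Haan. A spectral representation for max-stable processes. *Ann. Probab.* 12, 1984.

[8] A. B. Dieker and B. Yakir. On asymptotic constants in the theory of extremes for Gaussian processes. *Bernoulli* 20, 2014.

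[9] W. R. Emerson and F. P. Greenleaf. Covering properties and Følner conditions for locally compact groups. *Math. Z.* 102, 1967.

[10] F. P. Greenleaf. *Invariant Means on Topological Groups and Their Applications.* Van Nostrand, 1969.

[11] E. Hashorva. On extremal index of max-stable random fields. arXiv:2003.00727.

[12] E. Hashorva. Stationary multihomogeneous particle systems. arXiv:2612.47448.

[13] D. Hug, G. Last and M. Schulte. Boolean models in hyperbolic space. arXiv:2408.03890.

[14] Z. Kabluchko, M. Schlather and L. de Haan. Stationary max-stable fields associated to negative definite functions. *Ann. Probab.* 37, 2009.

[15] V. A. Kaimanovich and A. M. Vershik. Random walks on discrete groups: boundary and entropy. *Ann. Probab.* 11, 1983.

[16] G. Last. Tail processes and tail measures: an approach via Palm calculus. arXiv:2112.15380.

[17] R. Passeggeri and O. Wintenberger. Extremes for stationary regularly varying random fields over arbitrary index sets. arXiv:2202.10751.

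[18] G. Pisier. *Martingales in Banach Spaces.* Cambridge University Press, 2016.

[19] H. Planinić and P. Soulier. The tail process revisited. *Extremes* 21, 2018.

[20] S. Sarkar and P. Roy. Stable random fields indexed by finitely generated free groups. *Ann. Probab.* 46, 2018. arXiv:1608.03887.

[21] Z. Shi. *Branching Random Walks.* Lecture Notes in Mathematics 2151, Springer, 2015.

[22] P. Soulier. The tail process and tail measure of continuous time regularly varying stochastic processes. *Extremes* 25, 2022.

[23] K. Strokorb and M. Schlather. An exceptional max-stable process fully parameterized by its extremal coefficients. *Bernoulli* 21, 2015.
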